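# RELAXATION PARAMETERS ALONE ACCELERATE UZAWA AND SOR ITERATIONS WITH THREE BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Uzawa iterations that correct one block of multipliers at a time, with exact block solves and one scalar parameter per step. These are block SOR iterations for an arbitrary symmetric positive definite matrix. Let $\gamma$ be a lower bound for the spectrum after block diagonal scaling. With two blocks, $O(\gamma^{-1/2})$ steps are known to halve the error. We prove that with three blocks, $O(\gamma^{-1/2-\varepsilon})$ steps halve the expected squared error, for every $\varepsilon>0$. The schedule is random and depends only on $\gamma$ and $\varepsilon$. Nothing is assumed about block sizes, sparsity, or the conditioning of pairs of blocks, and the exponent $1/2$ is optimal for such schedules. The result extends to any fixed number $k$ of blocks if every block after the third is uniformly coupled to the first. Without this condition, a deterministic schedule needs $O(k^3\gamma^{-1+1/(11k+1)})$ steps. The parameters necessarily leave the interval $[0,2]$, and all results are for exact arithmetic.

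**Key words.** saddle point problems, Uzawa's method, successive overrelaxation, alternating projections, long steps

**AMS subject classifications.** 65F10, 65Y20, 15A60

## 1. Introduction.

We are concerned with saddle point systems having $k$ groups of constraints,

$$
\begin{bmatrix} A&B_1^T&\cdots&B_k^T\\ B_1&-D_1&&\\ \vdots&&\ddots&\\ B_k&&&-D_k\end{bmatrix}
\begin{bmatrix}x\\y_1\\ \vdots\\y_k\end{bmatrix}=
\begin{bmatrix}b_0\\b_1\\ \vdots\\b_k\end{bmatrix},\tag{1.1}
$$

where $A$ is symmetric positive definite (SPD) and each $D_i$ is symmetric positive semidefinite. We assume that (1.1) is nonsingular. Equivalently, the Schur complement $\mathscr S$, with blocks $\mathscr S_{ij}=B_iA^{-1}B_j^T+\delta_{ij}D_i$, is SPD. Every partitioned SPD matrix arises in this way.

The case $k=2$ contains the double saddle point systems of Beik and Benzi [3], which occur in mixed-hybrid finite elements and in liquid crystal models. Their first Uzawa method gives each constraint its own parameter, and two of their preconditioners use the separate Schur complements $\mathscr S_{ii}$ in place of $\mathscr S$. The weakness of this decoupling is that

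$$
\gamma_*=\lambda_{\min}\big(\operatorname{diag}(\mathscr S_{11},\dots,\mathscr S_{kk})^{-1}\mathscr S\big)
$$

can be small [3, Remark 4.3 and section 5.1]. We ask how much of the loss can be recovered through the choice of parameters when the constraints are visited one at a time. A step is then

$$
x=A^{-1}\Big(b_0-\sum_jB_j^Ty_j\Big),\qquad
y_i\leftarrow y_i+\omega\,\mathscr S_{ii}^{-1}(B_ix-D_iy_i-b_i),\tag{1.2}
$$

which is a block SOR step for $\mathscr S$. It stores no previous iterate or search direction.

For fixed $k$, Gauss–Seidel halves the error in $O(\gamma_*^{-1})$ steps. For $k=2$, Young's theory [13] improves this to $O(\gamma_*^{-1/2})$. Fält and Giselsson [4] and Peng and Yin [9] determined optimal parameters in this two-block setting. With three mutually coupled blocks, Young's property A fails. The classical extensions of his theory need other structure, such as sign conditions on the entries [11]. Recent sharp bounds for the unrelaxed cyclic Kaczmarz method are given in [14].

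General square-root rates are available from simultaneous updates with Chebyshev parameters [12], from conjugate gradients, and from coordinate methods with momentum [6]. None of these consists only of steps (1.2). Long steps also accelerate gradient descent on convex functions [1], but there the same function is used at every step. The difficulty in (1.2) is that different steps involve noncommuting operators.

Our main result restores the exponent $1/2$, up to an arbitrarily small loss, for **all** SPD matrices with three blocks. One random schedule serves all matrices with a given lower bound on $\gamma_*$, in all dimensions. We also obtain an exponent below one for every fixed number of blocks. We know of no published bound for (1.2) with exponent below one that covers all three-block matrices.

Several tools are borrowed. Polynomial transformation of singular values by products of operations on two subspaces is familiar from quantum computation [5]. The block decompositions and two-sided multiplications below are the Peirce decompositions and Bergman operators of Jordan theory [7]. Simulating formulas by products of elementary matrices goes back to [2]. We measure progress by a quantity analogous to the witness size of a span program [10]. The new ingredient is Theorem 4.1, which amplifies the small singular values of several stacked matrices at nearly linear cost.

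Section 2 states the results and two lower bounds. Section 3 describes operations that can be built from relaxation steps, and section 4 proves the amplification theorem. The convergence results are derived in section 5, and section 6 lists what remains open.

## 2. Relaxation schedules.

Let $y_*$ be the exact multiplier, let $e=\mathscr S^{1/2}(y-y_*)$, and let $P_i$ be the orthogonal projector onto the range of the $i$th block column of $\mathscr S^{1/2}$. Step (1.2) becomes

$$e\leftarrow(I-\omega P_i)e,$$

and $\gamma_*$ is the smallest eigenvalue of $H=P_1+\dots+P_k$. We write $Q_i=I-P_i$. A *word* of length $\ell$ is a product of $\ell$ factors $I-\omega P_i$ with real parameters. Norms are Euclidean or spectral unless stated otherwise. All our random choices take finitely many values.

**Theorem 2.1.** *Let $k\ge3$ and $\varepsilon>0$. There is a constant $C=C(k,\varepsilon)$ with the following property. For all $\gamma,\sigma\in(0,1]$ there is a random word $W$ of length at most $C(\sigma^2\gamma)^{-1/2-\varepsilon}$ such that*

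$$\mathbb E\|We\|^2\le\tfrac12\|e\|^2$$

*for every vector $e$ and all orthogonal projectors satisfying $H\succeq\gamma I$ and*

$$P_jP_1P_j\succeq\sigma^2P_j\qquad(4\le j\le k).\tag{2.1}$$

*For $k=3$, condition (2.1) is empty and one may take $\sigma=1$.*

In terms of (1.1), condition (2.1) reads $\mathscr S_{j1}\mathscr S_{11}^{-1}\mathscr S_{1j}\succeq\sigma^2\mathscr S_{jj}$. Applying $r$ independent copies of $W$ reduces the expected squared error by the factor $2^{-r}$.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $k\ge2$ and $\gamma\in(0,1]$, some deterministic word $W$ of length at most $Ck^3\gamma^{-1+1/(11k+1)}$ satisfies $\|W\|\le1/2$ whenever $H\succeq\gamma I$.*

Two elementary observations show what cannot be improved.

**Proposition 2.3.** *Let $k=3$.*

(i) *A random word with the contraction property of Theorem 2.1 has maximal length $\Omega(\gamma^{-1/2})$ as $\gamma\to0$.*

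(ii) *For arbitrarily small $\gamma$, there are a nonsingular system with $H\succeq\gamma I$ and an initial error $e\neq0$ such that $\|We\|\ge(1-14\gamma\ell)\|e\|$ for every word of length $\ell$ with parameters in $[0,2]$.*

*Proof.* (i) In $\mathbb R^3$, project onto the lines spanned by $e_1$, $e_1\cos\theta+e_2\sin\theta$, and $e_3$. If the length is at most $\ell$, then $\mathbb E\,e_2^TWe_2$ is a polynomial of degree at most $\ell$ in $\sin^2\theta$. It equals one at zero and is bounded by $2^{-1/2}$ on $[2\gamma,1]$. Chebyshev's extremal inequality gives the claim.

(ii) We use the bottleneck argument of Narayanan [8]. Take a complete binary tree with $N$ vertices and root $o$. Consider the vectors $e_o$ and $(e_u-e_{u'})/\sqrt2$, where $u'$ is the parent of $u$. They form a basis and can be divided into three classes, each consisting of vectors with disjoint supports. Let $P_i$ project onto the span of class $i$.

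Put $\delta_o=\xi_o$ and $\delta_u=\xi_u-\xi_{u'}$, and let $|u|$ be the depth of $u$. By Cauchy–Schwarz, $\xi_u^2\le\frac72\sum_v2^{|v|/2}\delta_v^2$, where $v$ runs over the path from $o$ to $u$. The subtree at $v$ has at most $2^{-|v|}N$ vertices. Summing over $u$ gives $H\succeq\gamma I$ with $\gamma=1/(7N)$.

Start from the vector of ones. Steps with $0\le\omega\le2$ keep all entries in $[-1,1]$, and each lowers their sum by at most two. Hence $\|We\|\ge(N-2\ell)/\sqrt N$. □

## 3. A calculus for relaxation steps.

To obtain schedules independent of the matrices, we work in the real algebra $\mathfrak A$ generated by symbols $P_1,\dots,P_k$ subject only to $P_i^2=P_i$. Transposition reverses monomials. Limits are taken in the $\ell^1$ norm of the coefficients of reduced monomials. This norm is submultiplicative and dominates the spectral norm under every substitution of orthogonal projectors. Convergence in $\mathfrak A$ is therefore uniform over all problems.

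Call a word *invertible* if none of its parameters equals one. Its inverse is then a word of the same length. Define $c(X)$, the *cost* of $X\in\mathfrak A$, as the least $\ell\ge1$ for which there are invertible words $g_\eta$ of length at most $\ell$ with

$$g_\eta=I+\eta X+o(\eta)\qquad(\eta\downarrow0).$$

If there is no such $\ell$, the cost is infinite. The cost of a tuple is the largest cost of its members.

Clearly $c(P_i)=1$. Cost is subadditive and is not increased by scalar multiplication or transposition. Conjugation by an invertible word of length $\ell$ adds at most $2\ell$. By a diagonal argument, a cost bound passes to limits.

From now on $P=P_1$ and $Q=Q_1$, and $\operatorname{ad}_XY=[X,Y]=XY-YX$. For an odd polynomial $f(t)=th(t^2)$, we write $f(S)=h(SS^T)S$. This applies $f$ to the singular values of $S$.

**Lemma 3.1.** *Let $X,Y\in\mathfrak A$ and $G,S\in P\mathfrak AQ$ have finite cost.*

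(a) *If $\phi$ is a polynomial of degree $n$, then $c(\phi(\operatorname{ad}_X)Y)\le(n+1)c(Y)+2n\,c(X)$.*

(b) *We have $c(PXQ)\le c(X)+2$. Moreover, $I+G$ is a limit of invertible words of length at most $c(G)+2$.*

(c) *If $f$ is an odd polynomial of degree $n$, then $c(f(S))=O(n\,c(S))$.*

(d) *If $\phi$ is a polynomial with $\phi(0)=1$, then*

$$c\big(\phi(SS^T)\,G\,\phi(S^TS)\big)\le c(G)+O\big((1+\deg\phi)\,c(S)\big).$$

*Proof.* (a) Let $g_\eta$ represent $X$. The map $Y\mapsto(g_\eta Yg_\eta^{-1}-Y)/\eta$ tends to $\operatorname{ad}_X$. Thus $\phi(\operatorname{ad}_X)Y$ is a limit of expressions

$$a_0Y+g_\eta\big(a_1Y+g_\eta(\cdots)g_\eta^{-1}\big)g_\eta^{-1},$$

each containing $n+1$ copies of $Y$ and $n$ conjugations.

(b) Let $h_\eta=Q+\eta^{-1}P$, a word of length one. Then $\eta h_\eta Xh_\eta^{-1}\to PXQ$. If $g_\eta$ represents $G$, then $h_\eta g_\eta h_\eta^{-1}\to I+G$.

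(c) The element $X=S+S^T$ anticommutes with $P-Q$. Consequently $P(\operatorname{ad}_X^{2j+1}P)Q=-4^j(SS^T)^jS$, and (a) and (b) apply.

(d) Write $\phi(\lambda)=1-\lambda h(\lambda)$ and $S'=h(SS^T)S$. For $g=(I+S)(I-S'^T)$ we have

$$PgGg^{-1}Q=(I-SS'^T)G(I-S'^TS)=\phi(SS^T)G\phi(S^TS).$$

Now use (b) and (c). □

It is important that the coefficient of $c(G)$ in (d) does not depend on the degree.

We also need the Fejér kernel. For odd $s\ge3$, define the polynomial $\varphi_s$ of degree $s-1$ by

$$\varphi_s(\sin^2\theta)=\Big(\frac{\sin s\theta}{s\sin\theta}\Big)^2 .$$

Its zeros are real and positive, $\varphi_s(0)=1$, and on $[0,1]$,

$$
0\le\varphi_s(\lambda)\le\min\Big(1,\frac1{s^2\lambda}\Big),\qquad
\tfrac1{17}\min(1,s^2\lambda)\le1-\varphi_s(\lambda)\le\min(1,s^2\lambda).\tag{3.1}
$$

Indeed, write $\lambda=\sin^2\theta$ with $0\le\theta\le\pi/2$. If $s^2\lambda\le1$, then $s\sqrt\lambda\le s\theta\le\pi/2$, so $\varphi_s\ge1-s^2\lambda/3$. If $s^2\lambda\le4$, then $s\theta\le\pi$ and

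$$\sqrt{\varphi_s}=s^{-1}\sum_{|j|<s/2}\cos2j\theta\le1-s^2\lambda/17,$$

using $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$. The other cases are immediate.

It follows that the odd polynomial $f_s(t)=2s\int_0^t\varphi_s(v^2)\,dv$, of degree $2s-1$, satisfies

$$\min(1,st)\le f_s(t)\le4\qquad(0\le t\le1).\tag{3.2}$$

## 4. Simultaneous amplification of several couplings.

Let $U,V$ be finite-dimensional Euclidean spaces, and let $J$ be the space of linear maps $V\to U$. In the application, $U=\operatorname{range}P$ and $V=\operatorname{range}Q$. We identify a tuple $G=(G_1,\dots,G_d)$ with the stacked map $V\to U^d$ and put $|G|=\max_j\|G_j\|$. For any linear map $G$, define

$$w(x;G)=\min\{\|u\|:G^Tu=x\}=\sup\{x^T\xi:\|G\xi\|\le1\},$$

with value $+\infty$ if $x\notin\operatorname{range}G^T$. A *ternary polynomial* is an expression built from linear combinations and products $XY^TZ$. It can be evaluated both in $J$ and in $P\mathfrak AQ$.

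**Theorem 4.1.** *For $d\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. For each $M\ge1$ there is a random ternary polynomial map $G\mapsto G'$ of $d$-tuples such that $c(G')\le CM^{1+\varepsilon}c(G)$. Whenever $|G|\le1$, we have $|G'|\le1$ and*

$$\mathbb E\,w(x;G')\le\frac{w(x;G)}M+C\|x\|\qquad\text{for all }x\in V.\tag{4.1}$$

For $d=1$ this follows from (3.2). For larger $d$, transforming each matrix separately is not enough, since the stack can be ill conditioned even if each member is a partial isometry. We shall instead split the other matrices according to the large and small singular values of the first one. A polynomial cannot make this split sharply. We place its transition region at random, and we prove that the matrices never degenerate there.

### 4.1. Rules with feedback.

The induction has to be carried out in the presence of the smooth cutoffs introduced at its earlier levels. The following definitions record what is needed about them.

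A *rule* is a random $d$-tuple of expressions $\Delta(G,\mathcal N)$. The expressions are built from $G_1,\dots,G_d$ by linear combinations, products $XY^TZ$, and applications of linear maps $\mathcal N_1,\dots,\mathcal N_d$ of $J$. The rule replaces $G$ by

$$G^+=G+\mathcal N\Delta,$$

where $\mathcal N$ acts componentwise.

Let $p$ be a seminorm on $V$. We call $(G,\mathcal N,p)$ *admissible* if there are symmetric matrices $0\preceq N_j\preceq I$ on $U$ and subspaces $J_j\subseteq J$, closed under $XY^TZ$, such that:

- **(A1)** $\|\mathcal N_jX\|\le\|X\|$ and $\|(\mathcal N_jX-N_jX)\xi\|\le\|X\|p(\xi)$ for all $X\in J$ and $\xi\in V$.
- **(A2)** $N_j$ commutes with $XY^T$ for all $X,Y\in J_j$. For $i<j$, the space $J_j$ contains $G_i$ and the range of $\mathcal N_i$.

Admissibility is preserved by scaling $G$ and by adding any $\mathcal N\Delta$ to it. The *plain case*, in which every $\mathcal N_j$ is the identity and $p=0$, is always admissible.

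Fix $q\ge1$. A rule has *gain* $m$, *growth* $\nu$, and *price* $\mu$ if the following hold with a constant $C_0$ depending only on the rule.

- **(R1)** For admissible data with $|G|\le1$, every outcome satisfies $1+|\Delta|\le\nu$ and $\|G\xi\|\le C_0(\|G^+\xi\|+p(\xi))$.
- **(R2)** In the plain case with $|G|\le1$, we have $\mathbb E\,w(x;G^+)\le w(x;G)/m+C_0\|x\|$.
- **(R3)** In $P\mathfrak AQ$, if $c(G)\le\Gamma$ and $c(\mathcal N_jX)\le q\,c(X)+\Gamma$ for all $j$ and $X$, then $c(\Delta)\le\mu\Gamma$.

If $|G|\le\rho$, we apply a rule *at scale* $\rho$ by using the increment $\rho\Delta(G/\rho,\mathcal N)$. Then $|G^+|\le\nu\rho$, and the last term of (R2) becomes $C_0\|x\|/\rho$. Different applications always use independent randomness.

For admissible data with $|G|\le1$, let $\langle X\rangle$ be the least $\beta$ such that

$$\|X\|\le\beta,\qquad \|X\xi\|\le\beta(\|G\xi\|+p(\xi))\quad\text{for all }\xi.$$

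This is a norm on the subspace where it is finite, and

$$\langle G_j\rangle\le1,\qquad\langle\mathcal N_jX\rangle\le2\langle X\rangle,\qquad\langle XY^TZ\rangle\le\langle X\rangle\langle Y\rangle\langle Z\rangle.\tag{4.2}$$

In particular, every rule satisfies

$$\|\Delta\xi\|\le C(\|G\xi\|+p(\xi)).\tag{4.3}$$

**Proposition 4.2.** *For all $d\ge1$, $q\ge1$, and $\varepsilon>0$, there are rules with arbitrarily large gain $m$, growth $m^\varepsilon$, and price $m^{1+\varepsilon}$.*

For $d=1$, take $\Delta=f_m(G)=hG$, where $h\succeq0$ is a polynomial in $GG^T$. Then $1+|\Delta|\le5$, and the price is $O(m)$. The identity

$$(I+N_1h)^{-1}=I-N_1^{1/2}\big(I+N_1^{1/2}hN_1^{1/2}\big)^{-1}N_1^{1/2}h$$

and (A1) give (R1). Property (R2) follows from $1/(t+f_m(t))\le1/(mt)+1$.

The rest of the proof passes from $d$ to $d+1$.

### 4.2. The inductive construction.

Take an *inner rule* for $d$-tuples, with $4q$ in place of $q$. Let its gain be $m\ge6$, its growth $\nu=m^{\varepsilon'}$, and its price $\mu=m^{1+\varepsilon'}$. Write the new tuple as $\mathbf G=(S,G_1,\dots,G_d)$, where $S$ has index zero and $|\mathbf G|\le1$.

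We shall choose integers $a,n,\ell,r$ in this order. Put

$$\eta=\frac1{4d^2},\qquad\tau=(3/m)^{2n},\qquad\rho_t=(3\nu)^t,$$

and let $s$ be the least odd integer with $s\ge\tau^{-1/2}$.

Divide $(\tau,2\tau]$ into $\ell$ equal intervals and choose one, $\mathcal I=(\alpha,\beta]$, uniformly at random. Choose continuous cutoffs $\chi_j,\psi_j:[0,1]\to[0,1]$, for $1\le j\le d$, such that $(\chi_j,\psi_j)=(1,0)$ on $[0,\alpha]$ and $(\chi_j,\psi_j)=(0,1)$ on $(\beta,1]$. Arrange that

$$\chi_i\psi_j=0\ \text{ for all }i,j,\qquad\chi_i\chi_j=\chi_i,\quad\psi_i\psi_j=\psi_i\ \text{ for }i<j.\tag{4.4}$$

For comparison we also use the *sharp* cutoffs $\chi_j=\chi=1_{[0,\alpha]}$ and $\psi_j=\psi=1-\chi$, which satisfy the same relations.

A cutoff acting on $U$ is evaluated at $SS^T$, and one acting on $V$ at $S^TS$. With this convention, define

$$\mathcal Z_jX=\chi_jX\chi_j,$$

$$\mathcal Y_jX=\psi_jX\chi_j+\chi_jX\psi_j=\tfrac12\big[(\chi_j+\psi_j)X(\chi_j+\psi_j)-(\chi_j-\psi_j)X(\chi_j-\psi_j)\big].\tag{4.5}$$

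Both maps are contractions. Put $\mathcal N^Y_j=\mathcal Y_j\mathcal N_j\mathcal Y_j$ and $\mathcal N^Z_j=\mathcal Z_j\mathcal N_j\mathcal Z_j$.

Start from $Y^0=\mathcal YG$ and $Z^0=\mathcal ZG$. For $t=0,\dots,n-1$, do the following.

1. Let $\hat Z=Z^t/\rho_t$ and $T_j=I-\eta\hat Z_j^T\hat Z_j$. Set $T=(T_1\cdots T_dT_d\cdots T_1)^a$, and define $T'$ in the same way from $I-\eta\hat Z_j\hat Z_j^T$. Put
$$\tilde Y=Y^t+\mathcal N^Y(T'Y^tT-Y^t).$$
2. Obtain $Y^{t+1}$ from $\tilde Y$ by the inner rule, with feedback $\mathcal N^Y$ and scale $3\rho_t$.
3. Obtain $Z^{t+1}$ from $Z^t$ by the inner rule, with feedback $\mathcal N^Z$ and scale $\rho_t$.

Let $\Delta^Y$ and $\Delta^Z$ be the sums of the increments, so that $Y^n=Y^0+\mathcal N^Y\Delta^Y$ and $Z^n=Z^0+\mathcal N^Z\Delta^Z$. One *stage* of the new rule has the increment

$$\Delta_0=f_s(S),\qquad\Delta_j=\mathcal Y_j\Delta_j^Y+\mathcal Z_j\Delta_j^Z\quad(1\le j\le d).\tag{4.6}$$

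The cutoffs will be replaced by polynomials, and the new rule will consist of $r$ stages.

### 4.3. Analysis of the construction.

We divide the verification into six steps.

**Step I: admissibility.** Let $p'(\xi)=p(\xi)+4\tau^{-1/2}\|S\xi\|$. Both $\|\psi_j\xi\|$ and $\|(I-\chi_j)\xi\|$ are at most $\tau^{-1/2}\|S\xi\|$. Therefore $\mathcal N^Y$ and $\mathcal N^Z$ satisfy (A1) with the seminorm $p'$ and the matrices

$$N_j^Y=\psi_jN_j\psi_j,\qquad N_j^Z=\chi_jN_j\chi_j .$$

For (A2), take

$$J_j^Y=\{X\in J_j:\psi_jX=X\chi_j\},\qquad J_j^Z=\{X\in J_j:\chi_jX=X\chi_j\}.$$

If $X,X'\in J_j^Y$, then $\psi_jXX'^T=X\chi_jX'^T=XX'^T\psi_j$. Hence $J_j^Y$ is closed under ternary products and $N_j^Y$ commutes with $XX'^T$.

Since $S\in J_j$, multiplication by cutoffs preserves $J_j$; recall that any function agrees with a polynomial on a finite spectrum. By (4.4), $\mathcal Y_i$ therefore maps $J_j$ into $J_j^Y$ for $1\le i<j$. This proves (A2) for $Y$, and the proof for $Z$ is the same.

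All calls of the inner rule are thus admissible. Induction on $t$ gives $|Y^t|,|Z^t|\le\rho_t$. Summing the increments gives $|\Delta^Y|,|\Delta^Z|\le\rho_n-1$, so $1+|\Delta|\le3\rho_n$. Finally, $N_j$ commutes with $SS^T$ for $j\ge1$, whence

$$\psi_jN_j\chi_j=0.\tag{4.7}$$

**Step II: nondegeneracy.** Fix $\xi$ and put $E=\|\mathbf G^+\xi\|+p(\xi)$. In this step, implied constants may depend on $a$, $n$, and the inner rule. They do not depend on $\ell$, the cutoffs, or the data.

The argument for $d=1$ gives $S\xi=O(E)$, so $p'(\xi)=O(E)$. By (A1) and (4.6),

$$G_j^+\xi=G_j\xi+N_j\psi_j\Delta_j^Y\xi+N_j\chi_j\Delta_j^Z\xi+O(E).\tag{4.8}$$

Multiplying by $\psi_j$ or $\chi_j$ and using (4.7), we find

$$Y_j^n\xi=\psi_jG_j^+\xi+O(E)=O(E),\qquad Z_j^n\xi=\chi_jG_j^+\xi+O(E)=O(E).$$

Applying (R1) backwards gives $Z^t\xi=O(E)$ for all $t$. In particular, $T\xi=\xi+O(E)$ in every pass.

If $Y^{t+1}\xi=O(E)$, then (R1) gives $\tilde Y\xi=O(E)$. Moreover,

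$$\tilde Y_j\xi=\big(I-N_j^Y(I-T')\big)Y_j^t\xi+O(E),\qquad\|I-T'\|\le1-(1-\eta)^{2da}<1.$$

Hence $Y^t\xi=O(E)$ for all $t$ as well. By (4.3), $\Delta^Y\xi$ and $\Delta^Z\xi$ are $O(E)$. Now (4.8) yields

$$\|\mathbf G\xi\|\le C(\|\mathbf G^+\xi\|+p(\xi)).\tag{4.9}$$

Steps I and II apply to both continuous and sharp cutoffs.

**Step III: gain with sharp cutoffs.** Consider the plain case. Split both spaces into the ranges of $\psi$ and $\chi$. Then

$$Y_j^t=\begin{bmatrix}0&b_j^t\\ *&0\end{bmatrix},\qquad Z_j^t=\begin{bmatrix}0&0\\0&*\end{bmatrix}.$$

Ternary products preserve each pattern and act separately on the two nonzero blocks of the first. The feedback maps are the identity on the respective patterns. Also, $T$ and $T'$ are the identity on the ranges of $\psi$. Thus $b^t=Y^t\chi$ is first replaced by $b^tT$ and then undergoes the plain inner rule. The tuple $Z^t$ undergoes the plain inner rule as well.

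Let $R=T_1\cdots T_dT_d\cdots T_1$, so that $T=R^a$. In the expansion of $\xi^TR\xi$, the terms of degree at least two in $\eta$ have total modulus at most

$$\big((1+\eta)^{2d}-1-2d\eta\big)\|\hat Z\xi\|^2\le\eta\|\hat Z\xi\|^2 .$$

Hence $\eta\hat Z^T\hat Z\preceq I-R\preceq3\eta\hat Z^T\hat Z$. Since $0\preceq R\preceq I$, it follows that

$$\|\hat ZT\xi\|\le\sqrt3\|\hat Z\xi\|,\qquad\|\hat ZT\|\le(2a\eta)^{-1/2},\qquad\|(I-T)\xi\|\le\sqrt{3a\eta}\,\|\hat Z\xi\|.\tag{4.10}$$

Fix $x_0$ and put $w_t=w(x_0;(b^t,Z^t))$. Suppose $w_t<\infty$. Dropping the superscript $t$, write $x_0=b^Tu+Z^Tv$ with $\|(u,v)\|=w_t$. Split $x_0=x_1+x_2$, where

$$x_1=Tb^Tu=Tx_0-TZ^Tv,\qquad x_2=(I-T)x_0+TZ^Tv.$$

By (4.10),

$$w(x_1;bT)\le w_t,\qquad w(x_2;Z)\le\sqrt3\,w_t+\sqrt{3a\eta}\,\|x_0\|,\qquad\|x_i\|\le\|x_0\|+\frac{\rho_tw_t}{\sqrt{2a\eta}}.$$

Apply (R2), at the stated scales, to $x_1$ and $x_2$. Conditionally on the earlier passes,

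$$\mathbb E\,w_{t+1}\le\Big(\frac{1+\sqrt3}m+\frac{2C_0}{\sqrt{2a\eta}}\Big)w_t+C_1\|x_0\|.$$

Fix $a$ so large that the bracket is at most $3/m$. Neither $a$ nor $C_1$ depends on $n$, and

$$\mathbb E\,w_n\le\sqrt\tau\,w_0+2C_1\|x_0\|.\tag{4.11}$$

Now let $x=S^Tu_0+G^Tu$ with $\|(u_0,u)\|=w:=w(x;\mathbf G)$, and take $x_0=\chi G^Tu$. Since $G\chi=b^0+Z^0$,

$$w_0\le w,\qquad\|x_0\|\le\|x\|+\sqrt{2\tau}\,w.$$

Likewise $G^+\chi=b^n+Z^n$, and these two summands have orthogonal ranges. There is consequently a vector $u'$ of norm $w_n$ such that

$$(G^+)^Tu'=x_0+z,\qquad z=\psi z,\qquad\|z\|\le3\sqrt d\,\rho_nw_n.$$

The remainder is $x-x_0-z=(\psi x-z)+\chi S^Tu_0$. By (3.2) and $s\sqrt\tau\ge1$,

$$w(x-x_0-z;S^+)\le\|x\|+\|z\|+\sqrt{2\tau}\,w.$$

Together with (4.11), this proves

$$\mathbb E\,w(x;\mathbf G^+)\le C_2\big[(9\nu/m)^n\,w(x;\mathbf G)+\rho_n\|x\|\big],\tag{4.12}$$

where $C_2$ is independent of $n$ and $\ell$.

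**Step IV: continuous cutoffs.** We first prove an approximation statement. Consider a product $\Phi_h\cdots\Phi_1$ of contractions. Suppose that each factor either is independent of $\mathcal I$ or is one of our cutoffs of a fixed symmetric matrix. Use the superscript $\sharp$ for the sharp versions. We claim that for each fixed unit vector $u$,

$$\mathbb E\big\|(\Phi_h\cdots\Phi_1-\Phi_h^\sharp\cdots\Phi_1^\sharp)u\big\|\to0\qquad(\ell\to\infty),\tag{4.13}$$

at a rate depending only on $h$.

Let $\theta>0$. The sharp projectors are nested as $\mathcal I$ varies. By Pythagoras' theorem, their images of a fixed vector in the unit ball have a $\theta$-net of at most $1+\theta^{-2}$ points. By induction, the vectors $v_i(\mathcal I)=\Phi_i^\sharp\cdots\Phi_1^\sharp u$ lie within $h\theta$ of a set of at most $(1+\theta^{-2})^h$ vectors in the unit ball.

The spectral projectors $\Pi_{\mathcal I}$ for the $\ell$ intervals are mutually orthogonal. Therefore

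$$\mathbb E\|\Pi_{\mathcal I}v_i(\mathcal I)\|\le h\theta+(1+\theta^{-2})^h\ell^{-1/2}.$$

By telescoping, the norm in (4.13) is at most $2\sum_{i<h}\|\Pi_{\mathcal I}v_i(\mathcal I)\|$. This proves the claim.

Stay in the plain case and condition on the randomness of the inner rules. We can write $\mathbf G^+=L\mathbf G$, where $L$ is a fixed polynomial in the cutoffs and in uniformly bounded operators independent of $\mathcal I$. To obtain this form, rewrite each cutoff $\phi$ at the right end of a product as

$$\phi(S^TS)=\phi(0)I+S^Tg(SS^T)\big(\phi(SS^T)-\phi(0)I\big)S,\qquad g(\lambda)=1/\max(\lambda,\tau).$$

Let $\Pi$ project onto $\operatorname{range}\mathbf G$, and write $x=\mathbf G^Tu$ with $u=\Pi u$. Then $\|u\|=w(x;\mathbf G)$ and

$$w(x;\mathbf G^+)^2=u^T\big(\Pi L^TL\Pi+I-\Pi\big)^{-1}u.$$

By (4.9), the spectrum of the inverted matrix lies in a compact subset of $(0,\infty)$. This set is independent of $\ell$ and of the data, and it is the same for sharp cutoffs. Approximate $1/\lambda$ by a polynomial on it, and apply (4.13) to each monomial, using $SS^T\oplus S^TS$ as the symmetric matrix.

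It follows that the continuous and sharp values of $\mathbb E\,w(x;\mathbf G^+)$ differ by $o(1)\,w(x;\mathbf G)$ as $\ell\to\infty$, uniformly in the data. Fix $\ell$ so large that (4.12) holds for continuous cutoffs with $2C_2$ in place of $C_2$.

**Step V: polynomial cutoffs.** Each of the finitely many continuous cutoffs has the form $\phi(0)+\lambda g(\lambda)$ with $g$ continuous. Replace $g$ by a polynomial within $\theta$ of it on $[0,1]$. In the norm $\langle\cdot\rangle$ associated with $\mathbf G$, this changes left and right multiplication by the cutoff by at most $\theta$. By (4.2), the increment (4.6) changes by $O(\theta)$ in that norm, uniformly over all admissible data.

For small $\theta$, we thus have $1+|\Delta|\le4\rho_n$, and (4.9) persists with a larger constant. In the plain case, (4.9) also shows that $\|\mathbf G^+\xi\|$ decreases by at most a factor of two. Hence (4.12) holds with $4C_2$. The stage is now a rule in the sense of section 4.1.

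**Step VI: cost.** By Lemma 3.1(d) and (4.5),

$$c(\mathcal Y_jX),\ c(\mathcal Z_jX)\le2c(X)+\Theta\,c(S).$$

The constant $\Theta\ge1$ depends on the degrees chosen in Step V and may be enormous. Under the hypothesis on $\mathcal N$ in (R3), the maps $\mathcal N^Y$ and $\mathcal N^Z$ satisfy that hypothesis with coefficient $4q$ and additive term $O_q(\Gamma+\Theta c(S))$.

Let $y_t$ and $z_t$ bound this additive term and the costs of $Y^t$ and $Z^t$, respectively, including their accumulated increments. Lemma 3.1(d) gives $c(T'XT)\le c(X)+O(ad\,z_t)$. We may therefore take

$$z_{t+1}=C_q\mu z_t,\qquad y_{t+1}=C_q\mu(y_t+ad\,z_t),$$

with $C_q\ge1$ depending only on $q$. Also $s=O(\mu^n)$. Thus one stage satisfies

$$c(S^+)+\Gamma\le\kappa\,(c(S)+\Gamma),\qquad c(G^+)+\Gamma\le\kappa\,(c(G)+\Gamma+\Theta c(S)),\tag{4.14}$$

where $\kappa=C_3n(C_q\mu)^n$ and $C_3$ is independent of $n$ and $\Theta$. The same bounds hold for the corresponding increments.

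Choose $n$ so large that a stage has gain at least $(m/(10\nu))^n$ and growth at most $(4\nu)^n$, and that $2\le\kappa\le\frac12(2C_q\mu)^n$. This choice does not involve $\ell$ or $\Theta$.

Compose $r$ stages at the successive scales $1,(4\nu)^n,(4\nu)^{2n},\dots$. The recurrence (4.14) is triangular, so the total increment has cost $O((1+r\Theta)\kappa^r\Gamma)$. In particular, $\Theta$ occurs only to the first power. For large $r$, the resulting rule has

$$\text{gain }(m/(10\nu))^{nr},\qquad\text{growth }(4\nu)^{nr},\qquad\text{price }(2C_q\mu)^{nr}.$$

Taking $\varepsilon'$ small and $m$ large at the outset proves Proposition 4.2. □

*Proof of Theorem 4.1.* Take a rule from Proposition 4.2 with $q=1$, a sufficiently small exponent, and sufficiently large gain. Iterate $G\mapsto G^+/\nu$ in the plain case $r$ times, where $r$ is least with $(m/\nu)^r\ge M$. Since $m/\nu\ge2$, the additive terms in (R2) form a bounded geometric series. This gives (4.1). The cost is multiplied by at most $(1+\mu)^r\le CM^{1+\varepsilon}$. □

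## 5. Convergence of the schedules.

### 5.1. Three blocks and coupled additional blocks.

The coupling $PP_jQ$ does not detect directions in $\operatorname{range}P_j$ that are orthogonal to $\operatorname{range}P$. Condition (2.1) excludes these directions for $j\ge4$. We handle $P_2$ and $P_3$ separately, which is why no condition is needed on them.

Put

$$K=Q_2P_3Q_2,\qquad F_s=\varphi_s(K)Q_2,\qquad\Lambda_s=(I-F_s)^{1/2}.$$

Because $\varphi_s$ has real zeros, $F_s$ is a product of factors $Q_2(I-\omega P_3)Q_2$. It is thus a word of length $O(s)$. For odd $M$, (3.1) gives the following inequality between commuting matrices:

$$0\preceq F_{sM}\Lambda_s\preceq\frac5M\Lambda_{sM}.\tag{5.1}$$

**Lemma 5.1.** *From a possibly empty $d$-tuple $G$ in $P\mathfrak AQ$ one can form a $(4d+3)$-tuple $\tilde G$ in $P\mathfrak AQ$ of cost $O(c(G)+s)$. Whenever $|G|\le1$, it satisfies $|\tilde G|\le1$ and*

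$$\|(P,G)F_s\xi\|\le C_d\|(P,\tilde G)\xi\|\qquad\text{for all }\xi.$$

*Proof.* Let $E=P_3-P_2$, $N=I-P_2-P_3$, and $K'=P_2Q_3P_2$. Then

$$EN=-NE,\qquad E^2+N^2=I,\qquad E^2=K+K'.$$

Consequently $\operatorname{ad}_{P_2+P_3}^{2j}E=4^j(I-E^2)^jE$. Write $\varphi_s(\lambda)=1+\lambda h(\lambda)$. By Lemma 3.1(a), $h(E^2)E$ has cost $O(s)$. Averaging it with its conjugate by $I-2P_2$ gives

$$X=\varphi_s(K)-\varphi_s(K').$$

Thus $c(X)=O(s)$, $\|X\|\le1$, and $F_s=(I-P_2)(I+X)$.

For $Y\in\{P,G_1,\dots,G_d\}$ and any $X'$, we have

$$YX'=(PX'P)Y-P[X',Y]P-P[X',Y]Q.$$

Append the $d+1$ elements $P[X',Y]Q$ to $G$, and call the result $G^{X'}$. If $X'$ and $G$ are bounded, the identity gives

$$\|(P,G)(I\pm X')\xi\|\le C_d\|(P,G^{X'})\xi\|.$$

Apply this first with $X'=P_2$ and then with $X'=X$, and rescale the resulting tuple. The cost bound follows from Lemma 3.1(a),(b). □

*Proof of Theorem 2.1.* Fix an integer $L$ and $\varepsilon'>0$ such that

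$$\frac{(L+1)(1+\varepsilon')}{2L}\le\frac12+\varepsilon.$$

Let $M$ be the least odd integer with $M^{2L}\ge(\sigma^2\gamma)^{-1}$, and put $s_t=3M^t$. All constants below depend only on $k$ and $\varepsilon$.

Start with $G^0=(PP_jQ)_{j\ge4}$. Obtain $G^{t+1}$ from $G^t$ by applying Lemma 5.1 with $s=s_{t+1}$, and then Theorem 4.1 with $M$ and $\varepsilon'$. For $t\le L$, the number of members is bounded in terms of $k$ and $L$. The costs satisfy

$$c(G^{t+1})\le CM^{1+\varepsilon'}\big(c(G^t)+M^{t+1}\big),$$

so

$$c(G^L)+s_L\le CM^{(L+1)(1+\varepsilon')}\le C(\sigma^2\gamma)^{-1/2-\varepsilon}.\tag{5.2}$$

Fix $e\ne0$ and let $w_t=w(e;(P,G^t,\Lambda_{s_t}))$. For $j\ge4$, condition (2.1) gives

$$\sigma\|P_j\xi\|\le\|PP_j\xi\|\le\|PP_jQ\xi\|+\|P\xi\|.$$

Moreover, $P_3\preceq2K+2P_2$ and $\Lambda_3^2\succeq P_2+K/17$. Since $H\succeq\gamma I$, it follows that

$$w_0\le\frac{C\|e\|}{\sigma\sqrt\gamma}\le CM^L\|e\|.$$

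Condition on the first $t$ rounds. Write $e=Pu_0+(G^t)^Tu+\Lambda_{s_t}v$ with $\|(u_0,u,v)\|=w_t$. With $F=F_{s_{t+1}}$, put

$$e_0=F\big(Pu_0+(G^t)^Tu\big)=Fe-F\Lambda_{s_t}v.$$

By (5.1), both $\|e_0\|$ and $w(e-e_0;\Lambda_{s_{t+1}})$ are at most $\|e\|+5w_t/M$. Lemma 5.1 gives $w(e_0;(P,\tilde G))\le Cw_t$, and therefore $w(Qe_0;\tilde G)\le Cw_t$. Apply Theorem 4.1 to $Qe_0$, and represent $Pe_0$ using $P$. We obtain

$$\mathbb E\,w_{t+1}\le C\big(w_t/M+\|e\|\big).$$

Hence $\mathbb E\,w_L\le C\|e\|$. Since $\|e\|^2\le w_L\|(P,G^L,\Lambda_{s_L})e\|$, Jensen's inequality gives a constant $c_0>0$ such that

$$\mathbb E\big[\|Pe\|^2+\|G^Le\|^2+e^T(I-F_{s_L})e\big]\ge c_0\|e\|^2.\tag{5.3}$$

Let $d$ be the number of members of $G^L$. Choose $R$ uniformly from

$$Q,\qquad F_{s_L},\qquad Q-(G_j^L)^TG_j^L\quad(1\le j\le d).$$

Each choice satisfies $0\preceq R\preceq I$. By $R^2\preceq R$ and (5.3),

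$$\mathbb E\|Re\|^2\le\Big(1-\frac{c_0}{d+2}\Big)\|e\|^2.$$

A product of a bounded number of independent copies therefore multiplies the expected squared norm by at most $1/4$.

Finally, $Q-G^TG=Q(I-G^T)(I+G)Q$ for $G\in P\mathfrak AQ$. By Lemma 3.1(b) and (5.2), every outcome of the product is a limit in $\mathfrak A$ of words of the required length. Replace each outcome by a sufficiently close word. The factor $1/4$ becomes at most $1/2$, uniformly over all projectors. □

### 5.2. An arbitrary number of blocks.

The schedule of Theorem 2.2 is explicit. As in [1], it inserts long steps between copies of a shorter schedule.

**Lemma 5.2.** *Let $t>0$, $Y\succeq tP_i$, and $0\preceq W\preceq(I+Y)^{-1}$. Then*

$$\tilde W=W^2(I-tP_i)W(I-tP_i)W^2$$

*satisfies $0\preceq\tilde W\preceq(I+5Y+\frac45tP_i)^{-1}$.*

*Proof.* Positivity is clear. By continuity we may assume $W\succ0$. By increasing $Y$ we may then assume $W=(I+Y)^{-1}$. We have $t^2P_iWP_i\preceq tP_i$ and

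$$2t\,u^TP_i(I-W)u\le\tfrac t5\|P_iu\|^2+5u^TY(I-W)^2u.$$

Expanding the middle three factors of $\tilde W$ gives

$$(I-tP_i)W(I-tP_i)\preceq W+5Y(I-W)^2-\tfrac45tP_i.$$

For $y\ge0$,

$$\frac1{1+y}+\frac{5y^3}{(1+y)^2}\le2(1+y)^2-1-5y,$$

because the difference equals $y^2(2y^2-2y+1)/(1+y)^2$. With $\Omega=I+5Y+\frac45tP_i$, we conclude that

$$\tilde W\preceq2W^2-W^2\Omega W^2\preceq\Omega^{-1}.\qquad\square$$

*Proof of Theorem 2.2.* Put $X=Q_1\cdots Q_k$. Let $\delta_1,\dots,\delta_k$ be the corrections made in forming $X\xi$. Then

$$\|\xi\|^2=\|X\xi\|^2+\sum_j\|\delta_j\|^2,\qquad\|P_iX\xi\|\le\sum_j\|\delta_j\|.$$

Hence $X^T(I+k^{-2}H)X\preceq I$. Equivalently, the word $W_0=XX^T$ satisfies $0\preceq W_0\preceq(I+k^{-2}H)^{-1}$.

Suppose $Y=\sum_jt_jP_j$. Lemma 5.2 with $t=t_i$ multiplies $t_i$ by $5.8$ and all other weights by $5$. It changes the length from $\ell$ to $5\ell+2$. After $j$ cycles through $i=1,\dots,k$, we have a word $W$ of length at most $(2k+1)5^{jk}$ with

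$$0\preceq W\preceq(I+tH)^{-1},\qquad t=k^{-2}(1.16\cdot5^k)^j.$$

Take the largest $j$ for which $t\gamma\le1$, and repeat $W$ a total of $\lceil1/(t\gamma)\rceil$ times. The result has norm at most $1/2$ and length at most

$$2(2k+1)k^2\gamma^{-1}\,1.16^{-j}.$$

Since $1.16^{11}>5$, maximality of $j$ gives $1.16^{(11k+1)(j+1)}>\gamma^{-1}$. The stated bound follows. □

## 6. Conclusions.

For two constraint blocks, the square-root rate comes from property A. We have shown that for three blocks the same exponent can be approached for every SPD Schur complement, using only exact block solves and scalar relaxation parameters. Theorem 2.1 and Proposition 2.3 together show that the optimal length of a matrix-independent random schedule is $\gamma^{-1/2+o(1)}$.

For four or more blocks, we have proved this rate only under condition (2.1). Without it, Theorem 2.2 gives a smaller polynomial improvement, and the optimal exponent remains open. We also do not know whether randomness can be removed from Theorem 2.1.

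The constants in that theorem are very large, and its schedules use extreme parameters and exact cancellation. We make no claim of numerical stability or of practical advantage over Krylov methods. It would be of interest to find a stable schedule with the same exponent.

## REFERENCES

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule*, arXiv:2309.07879, 2023.

[2] M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput., 21 (1992), pp. 54–58.

[3] F. P. A. Beik and M. Benzi, *Iterative methods for double saddle point systems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 902–921. We refer to the preprint version.

[4] M. Fält and P. Giselsson, *Optimal convergence rates for generalized alternating projections*, in Proc. 56th IEEE Conference on Decision and Control, 2017.

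[5] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, *Quantum singular value transformation and beyond*, in Proc. 51st ACM Symposium on Theory of Computing, 2019.

[6] Y. T. Lee and A. Sidford, *Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems*, arXiv:1305.1922, 2013.

[7] O. Loos, *Jordan Pairs*, Lecture Notes in Math. 460, Springer, Berlin, 1975.

[8] H. Narayanan, *Distributed averaging in the presence of a sparse cut*, arXiv:0803.3642, 2008.

[9] L. Peng and W. Yin, *Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares*, in Proc. 41st International Conference on Machine Learning, 2024; arXiv:2405.16020.

[10] B. W. Reichardt, *Span programs and quantum query complexity*, in Proc. 50th IEEE Symposium on Foundations of Computer Science, 2009.

[11] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, Berlin, 2000.

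[12] D. M. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys., 32 (1953), pp. 243–255.

[13] D. M. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., 76 (1954), pp. 92–111.

[14] R. Yu and J. Diakonikolas, *Tight convergence bounds for the classical Kaczmarz method*, arXiv:2609.32034, 2026.
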